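# The Number of Routes of a Pebble Falling in a Polytope

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

In the last section of *A Geometric Algorithm for Solving the General Linear Programming Problem* (IMM-NYU 249, 1958), J. K. Thurber lets his algorithm move always in the best feasible direction. He likens the moving point to a pebble falling inside the polyhedron, and proves that it travels through no face twice. The sequence of faces it uses will be called its *route*. We ask how many different routes one linear program can have as the starting point varies.

Thurber's theorem gives the bound $2^{2^m}$ for $m$ constraints. This looks wasteful, since a deterministic simplex rule has only one path from each starting basis, and two falling pebbles never move apart. We show that the double exponential is nevertheless correct, up to a constant factor in the top exponent. In three dimensions the largest number of routes is of order $m^2$. In four it is already exponential in $m$. In each fixed dimension $n\ge4$ its logarithm lies between constant multiples of $m^{\lfloor n/2\rfloor-1}$ and $m^{\lfloor n/2\rfloor}$. We place no restriction on the size of the coefficients.

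Earlier work on the pebble has concerned a single path. Chang and Murty (Discrete Appl. Math. 25, 1989) developed a steepest descent gravitational method, and Morin, Prabhu and Zhang (J. Optim. Theory Appl. 108, 2001) proved exponential worst-case behavior for the gravitational method. Langlois, Onwunta and Darbon (arXiv:2610.30300) integrate such flows exactly.

The nearest counting results known to us are polynomial and three-dimensional. One is the cubic bound of de Berg et al. for river networks on a terrain (Proc. CCCG, 1996). Another is Mount's bound on the edge sequences of shortest paths on a convex surface (SIAM J. Comput. 19, 1990). For shortest paths, Miller and Pak (Discrete Comput. Geom. 39, 2008) conjectured a polynomial bound in every fixed dimension. The corresponding statement for steepest paths thus fails from dimension four on.

## §2. The problem of routes

Let:

- $D=\{x\in E_n \mid Ax\ge b\}$ be a bounded $n$-dimensional polyhedron, on which $p\cdot x$ is to be maximized;
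- $h$ be the number of nonempty faces of $D$, including $D$;
- $C(x)$ be the cone of feasible directions at $x\in D$;
- $N(x)$ be its polar, the cone of outer normals at $x$;
- $v(x)$ be the point of $C(x)$ nearest to $p$.

By Moreau's decomposition, $v=v(x)$ is characterized by
$$v\in C(x),\qquad p-v\in N(x),\qquad v\cdot(p-v)=0, \tag{1}$$
and it is the unique shortest vector in $p-N(x)$. It vanishes exactly when $x$ is optimal. Otherwise $v/|v|$ is Thurber's best direction $u^*(x)$. It is constant on the relative interior of each face $F$, where we denote it by $v_F$.

A pebble at a non-optimal point $w$ takes a *step*: it moves with velocity $v(w)$ as far as $D$ permits. It repeats this until it *lands* at an optimal point, and there it rests. The *carrier* of a step is the face whose relative interior contains the open segment traversed. The *route* from $w$ is the sequence of carriers.

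Let $R(m,n)$ be the largest number of routes, over all $p$ and all such $D\subset E_n$ with at most $m$ facets. The problem is to estimate $R(m,n)$.

## §3. The results and their geometrical meaning

We shall prove four assertions.

**3.1)** $R(m,3)=\Theta(m^2)$.

**3.2)** For $n\ge4$ and $m\ge6n$,
$$\lfloor m/3n\rfloor^{\lfloor n/2\rfloor-1}\ \le\ \log_2R(m,n)\ \le\ (55\,m/n)^{\lfloor n/2\rfloor}.$$

**3.3)** For $m\ge22$,
$$2^{2^{\lfloor (m-10)/12\rfloor}}\ \le\ \max_nR(m,n)\ \le\ 2^{2^m}.$$

**3.4)** The lower bounds in 3.2) and 3.3) do not depend on degeneracy. If the number of routes is divided by $h+1$, they hold for simple polytopes with a unique optimum, counting only routes taken from a set of positive volume.

Here is the geometry. In three dimensions a pebble that has reached the boundary stays on it, and the paths on this surface cannot cross. One more dimension makes room for a row of pebbles to be bent at its middle and pressed flat, so that its halves coincide. Repeating this $K$ times produces $2^K$ routes. No distance has to grow, for the row becomes twenty times shorter at each fold.

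Two coordinates will hold the row. The others will form a clock, which presses the same few facets against it again and again. Each time, the clock must also supply the smaller scale to which the row has shrunk.

Several ingredients are borrowed. The pressing is an instance of Moreau's sweeping process (J. Differential Equations 26, 1977). Counting linear pieces by repeated folding is familiar from neural networks (Montúfar, Pascanu, Cho and Bengio, NIPS 2014; Telgarsky, COLT 2016). The clock descends from the deformed products of Amenta and Ziegler (Contemp. Math. 223, 1999). Its nested scales were suggested by the programs of Allamigeon, Benchimol, Gaubert and Joswig (SIAM J. Appl. Algebra Geom. 2, 2018).

## §4. Pebbles with a common route

The first lemma contains Thurber's Theorem 9.

**Lemma 1.** *If a step has velocity $v$ and carrier $F$, then $v=v_F$, and $p-v\in N(x)$ at every point $x$ of the closed step. The next step, if there is one, is strictly slower.*

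*Proof.* The function $(p-v)\cdot x$ attains its maximum over $D$ at the start of the step, and by (1) it is constant along the step. Hence $p-v\in N(x)$ throughout, and (1) holds at every interior point of the step. At the endpoint $w'$ we have $v\in p-N(w')$ but $v\notin C(w')$. So $v\ne v(w')$, and therefore $|v(w')|<|v|$. ∎

**Theorem 1.** *There are at most $2^h$ routes. Moreover $h\le2^m$, and $h\le(55m/n)^{\lfloor n/2\rfloor}$ for $n\ge4$.*

*Proof.* A route lists its faces in strictly decreasing order of $|v_F|$, so it is determined by the set of these faces. A face is determined by the facets containing it, so $h\le 2^m$.

Put $k=\lfloor n/2\rfloor$. By McMullen's Upper Bound Theorem (Mathematika 17, 1970), $D$ has no more faces than the dual of a cyclic $n$-polytope with $m$ vertices. That dual is simple and has at most $2\binom mk$ vertices. Thus for $n\ge 4$,
$$h\le2^{n+1}\binom mk\le(8em/k)^k\le(55m/n)^k. \qquad ∎$$

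**Definition.** A *fall* is a continuous curve $x:[0,\infty)\to D$ with finitely many linear pieces, such that $p-\dot x(t)\in N(x(t))$ inside each piece.

By Lemma 1 the motion of a pebble is a fall, and its steps are its maximal pieces of constant nonzero velocity. The next lemma is the standard monotonicity estimate.

**Lemma 2.** *Let $x$ and $\bar x$ be falls for $(D,p)$ and $(\bar D,\bar p)$. Let $\delta$ be the Hausdorff distance between $D$ and $\bar D$, and $\Delta$ the diameter of their union. Then*
$$|x(t)-\bar x(t)|^2\le|x(0)-\bar x(0)|^2+2t\big(\Delta|p-\bar p|+\delta(|p|+|\bar p|)\big).$$
*In particular, every fall is the motion of the pebble released at its initial point.*

*Proof.* Inside a piece, the normal $\nu=p-\dot x$ is orthogonal to $\dot x$, so $|\nu|\le|p|$. Since $\bar x$ is within $\delta$ of $D$, we have $\nu\cdot(\bar x-x)\le\delta|p|$. Similarly $\bar\nu\cdot(x-\bar x)\le\delta|\bar p|$. Now integrate
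$$\tfrac12\tfrac{d}{dt}|x-\bar x|^2=(p-\bar p)\cdot(x-\bar x)+\nu\cdot(\bar x-x)+\bar\nu\cdot(x-\bar x). \qquad ∎$$

**Lemma 3.** *The starting points with a given route $F_1,\dots,F_k$ form a convex set, on which the landing point is an affine function of the start. Along a segment in this set, the position at a fixed time has at most $k+1$ affine pieces.*

*Proof.* Take two pebbles with this route. Form the same convex combination of their corresponding corners, and of the times at which they reach them. The $i$-th open piece of the resulting curve lies in the relative interior of $F_i$ and has velocity $v_{F_i}$. Its last point is optimal. So it is a fall, and by Lemma 2 it is the motion of a pebble with the same route.

Thus the corners and the arrival times $0=t_0<t_1<\dots<t_k$ are affine in the start. For fixed $t$, each of the conditions $t_{i-1}\le t\le t_i$ and $t_k\le t$ defines an interval of the segment. On each such interval the position at time $t$ is affine. ∎

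## §5. Three dimensions

**Theorem 2.** $R(m,3)=\Theta(m^2)$.

*Proof.* A step with carrier $D$ has the greatest possible speed $|p|$, so $D$ can only be the first term of a route. Deleting the first term of a route leaves a route. It therefore suffices to count the routes that do not contain $D$. One is empty. At most one begins with any given edge, since that step ends at a known vertex. There are fewer than $3m$ edges.

Now fix a facet $F$. A route beginning with $F$ depends only on the chord of $F$, parallel to $v_F$, on which the pebble starts. The chords meeting the relative interior of $F$ are parametrized by an open interval. Follow the pebble until it first reaches a vertex, begins a step along an edge, or lands. Call the chord *singular* if this initial stretch ends at a vertex.

A singular chord is determined by that vertex and the last facet $G$ of the stretch. Indeed, these two determine the chord of $G$ that was used. If $G\ne F$, the pebble entered that chord at its upstream end, in the relative interior of an edge. As no carrier is repeated, it came from the other facet containing this edge. Continuing backward we recover the chord of $F$. There are fewer than $6m$ incident pairs of a vertex and a facet, and hence fewer than $6m$ singular chords.

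The initial stretch of a non-singular chord meets edges transversally and in their relative interiors. Nearby chords meet the same edges, and the next carrier depends only on the edge. So the route is locally constant away from the singular chords. At most $12m+1$ routes therefore begin with $F$, and the total is $O(m^2)$.

For the lower bound take $p=(1,0,-1)$ and the constraints
$$\phi(x_1)\le x_3\le2,\qquad -1\le x_1\le\psi(x_2),\qquad |x_2|\le1 .$$
Here $\phi$ is convex, has $M$ linear pieces on $[-1,0]$ with distinct slopes in $(-1,0)$, and vanishes for $x_1\ge0$. The function $\psi:[-1,1]\to[1,2]$ is concave, with $M$ linear pieces of distinct nonzero slopes. There are $2M+5$ facets.

Release the pebble inside the $i$-th piece of the floor, with $x_2$ inside the $j$-th piece of $\psi$. On a floor piece of slope $\kappa$ we have
$$p=\frac{1-\kappa}{1+\kappa^2}(1,0,\kappa)+\frac{1+\kappa}{1+\kappa^2}(\kappa,0,-1),$$
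and the last vector is an outer normal. So the pebble runs along the floor with $x_2$ constant until it meets the $j$-th wall. It then takes a step along the edge between that wall and the floor. The route determines $(i,j)$, which gives $M^2$ routes. ∎

## §6. Driving two coordinates by the others

A *scheme* consists of finitely many affine forms $\ell_{jl}(s,u_1,\dots,u_{j-1})$ for each $j=1,\dots,J$. It defines piecewise linear functions on $0\le s\le1$ by
$$u_j(s)=\max_l\ \ell_{jl}\big(s,u_1(s),\dots,u_{j-1}(s)\big).$$

A *gate* is an inequality $a_i\cdot y\le g_i(s,u)$, where $y\in E_2$, $a_i\neq0$ and $g_i$ is affine. We abbreviate $g_i(s,u(s))$ to $g_i(s)$.

Given a scheme and finitely many gates, a continuous piecewise linear curve $y(s)$ is *driven* if:

a) $|y(s)|\le5$ and $a_i\cdot y(s)\le g_i(s)$ for all $i$ and $s$;

b) on each piece, either $y$ is constant, or some gate $i$ is tight and $y'$ is a negative multiple of $a_i$.

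Let $U$ exceed all the values $u_j(s)$. Consider the following program in the variables $(x_0,u,y)$, where $s$ stands for $x_0/\Lambda$:
$$\begin{gathered}\text{maximize }\ x_0-\sum_j\omega_ju_j\ \text{ subject to}\\ 0\le s\le1,\qquad \ell_{jl}(s,u)\le u_j\le U,\qquad a_i\cdot y\le g_i(s,u),\qquad |y_1|,|y_2|\le5 .\end{gathered}\tag{2}$$
Its feasible set is bounded.

**Lemma 4.** *There are positive $\omega_1,\dots,\omega_J,\Lambda$, depending only on the scheme and the gates, with the following property. For every driven curve $y$, put $\gamma(s)=(\Lambda s,u(s),y(s))$. Then the pebble released at $\gamma(0)$ runs along $\gamma$ and lands at $\gamma(1)$.*

*Proof.* Subdivide $[0,1]$ so that on each piece $\gamma$ is linear and, for each $j$, one form $\ell_j$ attains the maximum throughout. Let $\alpha_{jk}$ be the coefficient of $u_k$ in $\ell_j$, and $\alpha_{j0}$ that of $s$. On a piece where gate $i$ moves $y$, we have $y'=g_i'a_i/|a_i|^2$ with $g_i'<0$. Hence $(u',y')$ takes values in a finite set that depends neither on $\Lambda$ nor on the curve.

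Choose $\omega_J,\dots,\omega_1$ in turn so large that the numbers defined by
$$\mu_j^0=\omega_j+\sum_{k>j}\alpha_{kj}\mu_k^0$$
are at least $1$ for every choice of the forms.

Fix a piece. Let $n_j$ and $n_*$ be the gradients of $\ell_j-u_j$ and $a_i\cdot y-g_i$ with respect to $(x_0,u,y)$. They are outer normals of constraints that are tight on the piece, so they are orthogonal to $\gamma'$. (If $y$ is constant, omit $n_*$ and put $\nu=0$ below.) Define
$$c=\frac{p\cdot\gamma'}{|\gamma'|^2},\qquad \nu=-\frac{c\,g_i'}{|a_i|^2},\qquad \mu_j=\omega_j+\sum_{k>j}\alpha_{kj}\mu_k+c\,u_j'-\nu\,\frac{\partial g_i}{\partial u_j}.$$

The vector $p-c\gamma'-\sum\mu_jn_j-\nu n_*$ has zero $y$-components by the choice of $\nu$, and zero $u$-components by the choice of the $\mu_j$. It is orthogonal to $\gamma'$ by the choice of $c$. Since the first component of $\gamma'$ is $\Lambda\ne0$, the vector vanishes.

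Now
$$c=\frac{\Lambda-\sum\omega_ju_j'}{\Lambda^2+|u'|^2+|y'|^2}$$
is positive for large $\Lambda$ and tends to zero as $\Lambda\to\infty$. Thus $\nu\ge0$ and $\mu_j\to\mu_j^0$, uniformly over the finitely many cases. For large $\Lambda$ all $\mu_j$ are positive, and so $p-c\gamma'\in N(\gamma(s))$.

At $s=1$, use the forms of the last piece. The vector $p-\sum\mu_j^0n_j$ has only an $x_0$-component, equal to $1-\sum\mu_j^0\alpha_{j0}/\Lambda$. For large $\Lambda$ this is an outer normal to the constraint $s\le1$. Hence $\gamma(1)$ is optimal.

Traversing each piece at the rate $ds/dt=c$ and then resting gives a fall. Lemma 2 completes the proof. ∎

## §7. The clock

**Definition.** A *$(Q,\rho,\lambda)$-clock* is a scheme together with two affine forms $\sigma,z$ in $(s,u)$ having the following properties along $u=u(s)$. Always $\sigma>0$ and $0\le z\le\sigma$. There are disjoint closed intervals $I_0,\dots,I_{Q-1}$ of values of $s$, called *sweeps*, in increasing order and with $I_0$ beginning at $0$, such that:

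I) on $I_k$ we have $\sigma=\rho^k$, and $z/\sigma$ increases from $0$ to $1$;

II) after $I_k$, and before the next sweep if there is one, $z>0$ implies $\sigma\ge\lambda\rho^k$.

Condition II) says that the hand $z/\sigma$ returns to zero before the scale $\sigma$ drops appreciably.

We shall use one device repeatedly. If $f(\xi)=\max_l(c_l+d_l\xi)$ on $[0,1]$, then
$$\sigma f(z/\sigma)=\max_l\,(c_l\sigma+d_lz).$$
So this quantity can be appended to the scheme as a new variable, with one form for each piece of $f$.

**Lemma 5.** *Let $M\ge2$, $r\ge1$ and $0<\rho\le\frac12<\lambda<1$. There is an $(M^{r-1},\rho,\lambda)$-clock with $2(r-1)$ variables $u_j$, each having at most $3M-1$ forms.*

*Proof.* For $r=1$ take $\sigma=1$ and $z=s$. For $r>1$ put $\mu=\sqrt\lambda$, and by induction let $(\sigma,z)$ be an $(M^{r-2},\rho^M,\mu)$-clock.

Consider the plane polygonal line through the $3M$ points
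$$\rho^j(1,0),\quad \rho^j(1,1),\quad \rho^j(\mu,0)\qquad(j=0,\dots,M-1),$$
in this order. Denote the coordinates in this plane by $(\phi,\psi)$, and put $\alpha=(1-\mu)/2$. Since $1>1-\alpha>\mu>\rho$, the function $f=\phi-\alpha\psi$ takes strictly decreasing values $f_1>\dots>f_{3M}$ at these points.

Assign to the $i$-th point the parameter $\xi\in[0,1]$ determined by
$$f_i=f_{3M}+(f_1-f_{3M})(1-\xi)^2,$$
and parametrize each side linearly. Then $f(\xi)$ is convex, and its slope increases strictly at every interior node. Consequently $\psi+Hf$ is also convex when $H$ is large.

Append the two variables $\sigma f(z/\sigma)$ and $\sigma\,(\psi+Hf)(z/\sigma)$. The quantities
$$\hat\sigma=\sigma\,\phi(z/\sigma),\qquad \hat z=\sigma\,\psi(z/\sigma)$$
are linear combinations of these two. They satisfy $\hat\sigma>0$ and $0\le\hat z\le\hat\sigma$. We claim that they form the required clock.

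During the old sweep $I_k$, the point $(\hat\sigma,\hat z)$ traverses the polygonal line scaled by $\rho^{kM}$. Let new sweep number $kM+j$ be the time spent on the side from $\rho^j(1,0)$ to $\rho^j(1,1)$. Then I) holds.

If $j<M-1$, two sides come before the next new sweep. On the first $\hat\sigma\ge\mu\rho^{kM+j}\ge\lambda\rho^{kM+j}$, and on the second $\hat z=0$.

If $j=M-1$, the next new sweep, if any, begins with $I_{k+1}$. Until then, $\hat z>0$ implies $z>0$, because $\psi(0)=0$. It therefore implies $\sigma\ge\mu\rho^{kM}$. Since $\phi\ge\mu\rho^{M-1}$ everywhere, we get $\hat\sigma\ge\lambda\rho^{kM+M-1}$. This proves II). ∎

## §8. The folding of the routes

Let $T(\vartheta)=2\min(\vartheta,1-\vartheta)$ be the tent map of $[0,1]$.

**Lemma 6.** *Let $\beta>0$, $0\le\vartheta\le1$ and $y_1\ge\beta$. Project the point $(y_1,4\beta\vartheta)$ orthogonally onto each of the half-planes*
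$$y_1\le\beta,\qquad -y_1+y_2\le\beta,\qquad y_1+3y_2\le\beta$$
*in turn. The result is $(\hat y_1,4\hat\beta\,T(\vartheta))$, where $\hat\beta=\beta/20$ and $\hat y_1\ge8\hat\beta$.*

*Proof.* We may take $\beta=1$. The first projection gives $(1,q)$ with $q=4\vartheta$. The second leaves this point fixed if $q\le2$, and moves it to $(q/2,\,1+q/2)$ if $q\ge2$.

In both cases $y_1+3y_2\ge1$. So the third projection ends on the line $y_1+3y_2=1$ and preserves $\zeta=3y_1-y_2$, which equals $3-q$ in the first case and $q-1$ in the second. On that line $y_2=(3-\zeta)/10$. Hence
$$y_2=\min(q,4-q)/10=T(\vartheta)/5,\qquad y_1=1-3y_2\ge2/5. \qquad ∎$$

**Theorem 3.** *Let $M\ge2$, $r\ge1$ and $K=M^r$. There are a linear program with $2r+2$ variables and at most $6Mr+10$ constraints, and a feasible segment $w(\vartheta)$, $0\le\vartheta\le1$, with the following properties. The feasible set is bounded and has a point at which all constraints are strict. The pebble released at $w(\vartheta)$ lands at a point whose last coordinate is*
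$$4\cdot20^{-K}\,T^K(\vartheta).$$
*Consequently there are at least $2^K$ routes. If $\vartheta$ is uniformly distributed, no route has probability greater than $2^{-K}$.*

*Proof.* Take an $(M^{r-1},\rho,\frac34)$-clock with $\rho=20^{-M}$, and write $\xi=z/\sigma$. Let $L=3M+1$ and $\xi_i=i/(L+1)$. Let $G$ be the piecewise linear interpolant of $\xi^2$ at $\xi_0,\dots,\xi_{L+1}$. Append the variable $u_J=\sigma G(\xi)$, so that $J=2r-1$.

We list $L$ pairs $(a_i,\beta_i)$. For $j=0,\dots,M-1$ in turn, take the three vectors $(1,0)$, $(-1,1)$, $(1,3)$, each with $\beta_i=20^{-j}$. Finish with $a_L=(1,0)$ and $\beta_L=2\rho$. The gates are
$$a_i\cdot y\le g_i=\beta_i\sigma+B\,(u_J-2\xi_iz+\xi_i^2\sigma). \tag{3}$$
Since $G(\xi)\ge\xi^2$, with equality at the nodes,
$$g_i(s)\ge\sigma\big(\beta_i+B(\xi-\xi_i)^2\big),\qquad\text{with equality when }\xi=\xi_i. \tag{4}$$

Call the interval $|\xi-\xi_i|<1/(3L+3)$ the $i$-th *window*. The windows are disjoint, and their closures lie in $(0,1)$. As $\sigma$ has a positive minimum, we can choose $B$ so that $g_i(s)\ge16$ whenever $\xi$ is outside the $i$-th window. The gate is then slack for all $|y|\le5$.

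We next construct a driven curve with $y(0)=(1,4\vartheta)$. Outside the windows, keep $y$ constant. During a visit of $\xi$ to the $i$-th window, let $y(s)$ be the projection of its position at entry onto the half-plane $a_i\cdot y\le\min g_i$, the minimum being taken over the visit so far.

All these half-planes contain the origin, so $|y|\le\sqrt{17}<5$ always. There are finitely many visits, since $\xi$ is a quotient of piecewise linear functions. The curve is continuous and piecewise linear, and it moves only in the direction $-a_i$ while gate $i$ is tight. So it is driven.

We claim that at the start of sweep $k$,
$$y_1\ge\rho^k,\qquad y_2=4\rho^k\,T^{kM}(\vartheta). \tag{5}$$
This is true for $k=0$. During sweep $k$ the windows are visited once each, in order. By I) and (4), the effect of the $i$-th visit is the projection onto $a_i\cdot y\le\beta_i\rho^k$. Applying Lemma 6 $M$ times, and then the last gate, we obtain
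$$y_1=2\rho^{k+1},\qquad y_2=4\rho^{k+1}\,T^{(k+1)M}(\vartheta).$$

Consider the visits that follow, up to the next sweep or to $s=1$. By II) and (4), $g_i\ge\frac34\beta_i\rho^k$ during each of them. For $i<L$ we have $\beta_i\ge20\rho$, so $g_i\ge15\rho^{k+1}$. On the other hand, $a_i\cdot y\le14\rho^{k+1}$ on the rectangle
$$0\le y_1\le2\rho^{k+1},\qquad 0\le y_2\le4\rho^{k+1}.$$
Gate $L$ can only lower $y_1$, and not below $\frac32\rho^{k+1}$. Thus $y$ stays in the rectangle, no other gate acts, and $y_2$ is unchanged. This proves (5) for $k+1$. After the last sweep it gives $y_2(1)=4\cdot20^{-K}T^K(\vartheta)$.

Now apply Lemma 4, with $w(\vartheta)=(0,u(0),1,4\vartheta)$. The program (2) has $1+J+2=2r+2$ variables. Its number of constraints is at most
$$2(r-1)(3M-1)+(L+1)+L+J+6=6Mr+10 .$$
To satisfy all of them strictly, take $s=\frac12$ and $y=0$, and choose each $u_j$ in turn slightly above its lower bounds. The gates are strict at this point by (4) and continuity.

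Finally, by Lemma 3 the values of $\vartheta$ with a given route form an interval on which $T^K$ is affine. Such an interval has length at most $2^{-K}$. ∎

**Corollary 1.** *Assertions 3.2) and 3.3) hold. Also $R(m,4)\ge2^{\lfloor(m-10)/6\rfloor}$ for $m\ge22$.*

*Proof.* The upper bounds are Theorem 1.

For 3.2), take $r=\lfloor n/2\rfloor-1$ and $M=\lfloor m/3n\rfloor\ge2$. If $n$ is odd, add one variable, confined to $[0,1]$ and absent from the objective. The pebble does not change it. The number of constraints is at most
$$6Mr+12\le3Mn-6M+12\le m.$$
For 3.3), take $M=2$ and $r=\lfloor(m-10)/12\rfloor$. For the last statement, take $r=1$ and $M=\lfloor(m-10)/6\rfloor$. ∎

The number of routes also limits any method of predicting where the pebble lands, however much is precomputed about the program.

**Corollary 2.** *For the program of Theorem 3, every algebraic computation tree that computes the landing point from the starting point has height $\Omega(M^r)$. For $M=2$ this is exponential in the number of constraints.*

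*Proof.* With $O(1)$ further nodes, the tree decides membership in the set $\{\vartheta\in[0,1]\mid T^K(\vartheta)=0\}$, which has $2^{K-1}+1$ points. By Ben-Or's theorem (Proc. STOC, 1983), a tree deciding membership in a subset of the line with $P$ connected components has height $\Omega(\log P)$. ∎

## §9. An example

In four dimensions the clock is simply $\sigma=1$, $z=s$, and all the constants can be written down. With $L$, $\xi_i$, $a_i$, $\beta_i$ as in §8, put $B=144(L+1)^2$ and $s=x_0/B^2$. Maximize $x_0-u$ subject to
$$\begin{cases}u\ge(\xi_i+\xi_{i+1})s-\xi_i\xi_{i+1} & (i=0,\dots,L),\\ a_i\cdot y\le\beta_i+B(u-2\xi_is+\xi_i^2) & (i=1,\dots,L),\\ 0\le s\le1,\quad u\le2,\quad |y_1|\le5,\quad |y_2|\le5 .\end{cases}$$

We check that these constants serve in Lemma 4. Here $\Lambda=B^2$ and $0\le u'\le2$, so $0<c\le B^{-2}$. Within its window, gate $i$ has $|g_i'|=B/(L+1)$. Hence
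$$\mu_1=1+cu'-\nu B\ge1-\frac1{L+1}>0 .$$
At the endpoint, $1-u'/\Lambda>0$ as required.

Release two pebbles at $(0,0,1,1)$ and $(0,0,1,3)$. The second gate misses the first pebble, but pushes the $y$-coordinates of the other to $(\frac32,\frac52)$. The third gate then brings both to $(\frac7{10},\frac1{10})$. From there on they pass through the same faces, having arrived by different routes.

For $M=100$ the program has $610$ constraints. By the Upper Bound Theorem its polytope has fewer than a million faces. It has at least $2^{100}$ routes.

## §10. Routes under perturbation

The programs of Theorem 3 have many optimal points, and their routes were counted along a single segment. We now prove 3.4), which shows that neither feature is needed. Call a route *open* if the set of its starting points has nonempty interior.

**Theorem 4.** *Every program whose coefficients are sufficiently close to those of the program in Theorem 3 has at least $2^K/(h+1)$ open routes, where $h$ is its own number of faces. In particular, this holds for some program with rational coefficients, a simple polytope and a unique optimum.*

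*Proof.* In the original program, choose a time $t^*$ by which the pebbles with $\vartheta=j2^{-K}$, $j=0,\dots,2^K$, have all landed. At that time their values of $y_2-2\cdot20^{-K}$ are nonzero and alternate in sign.

The original polytope is bounded and has a strictly feasible point. So a small change of the coefficients changes it only slightly in the Hausdorff distance. In the interior of the new polytope choose a segment $\bar w(\vartheta)$ close to $w(\vartheta)$. By Lemma 3, the starting set of each non-open route is convex with empty interior, and so lies in a hyperplane. There are finitely many routes, so we may choose the segment to lie in none of these hyperplanes.

Let $f(\vartheta)$ be the value of $y_2-2\cdot20^{-K}$ at time $t^*$ for the new pebble released at $\bar w(\vartheta)$. By Lemma 2, $f$ is continuous, and if the perturbation is small enough it still alternates in sign at the points $j2^{-K}$. It therefore has a zero in each of the $2^K$ gaps between these points.

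An interval on which $f$ is affine cannot contain zeros from two different gaps, for $f$ would then vanish at a point $j2^{-K}$ between them. So at least $2^K$ such intervals are needed to cover $[0,1]$.

All but finitely many points of the segment have open routes. Each open route has at most $h$ terms, and by Lemma 3 it accounts for at most $h+1$ intervals on which $f$ is affine. By continuity we may take these intervals closed, and they then cover $[0,1]$. The bound follows.

The last statement holds because a generic perturbation, which may be taken rational, gives a simple polytope and a unique optimum. ∎

The same proof applies after the extra variable is added for odd $n$.

For fixed $n\ge4$, the two bounds on $\log R(m,n)$ still differ by a factor of order $m$, and we have not closed this gap. The first open case is $n=4$, where $\log R(m,4)$ lies between constant multiples of $m$ and $m^2$.
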